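\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[small,bf]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newfloat{Algorithm}{hbtp}{lop}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\etal}{{\it et al.}}

\begin{document}

\title{A short analysis of the $D^2$-sampling PTAS for $k$-means and other clustering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jaiswal, Kumar, and Yadav~\cite{jky} that $D^2$-sampling finds a $(1+\eps)$-approximation for $k$-means in time $O(nd\cdot 2^{\tilde O(k/\eps)})$.
The proof covers the same algorithm and the same class of distance measures, and it shows that the sample size can be reduced by a factor of order $1/\eps$.
\end{abstract}

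\section{Introduction}

This note concerns a clustering algorithm of Jaiswal, Kumar, and Sen~\cite{jks} and the guarantee that Jaiswal, Kumar, and Yadav~\cite{jky} later gave for it.
We reprove that guarantee with one potential function and two short lemmas.
No result of either paper is assumed, and the only probabilistic tool is Markov's inequality.

\paragraph{Generalized $k$-median problem and $k$-means}
An instance consists of an integer $k$ and a set $P$ of $n$ points in a space $\mathcal X$ with a distance measure $D$.
We seek a set $C\subseteq\mathcal X$ of $k$ centers minimizing $\Delta(P,C)=\sum_{p\in P}D(p,C)$, where $D(p,C)=\min_{c\in C}D(p,c)$.
Taking $\mathcal X=\mathbb R^d$ and $D(p,c)=\|p-c\|^2$ gives the $k$-means problem.

\paragraph{Related work}
Kumar \etal~\cite{kss} gave the first linear-time approximation scheme for $k$-means with fixed $k$.
A dependence of $2^{\tilde O(k/\eps)}$ on the parameters\footnote{In exponents, $\tilde O$ suppresses a factor $O(\log(2k/\eps))$.} was obtained by Feldman \etal~\cite{fms} using weak coresets, and by Ackermann \etal~\cite{abs} using uniform sampling and pruning.
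It is essentially optimal under a recent complexity hypothesis~\cite{ckss}.

The algorithm of~\cite{jks} is based instead on $D^2$-sampling~\cite{av,orss}.
Its original analysis shows that all points of some optimal cluster are likely enough to be sampled.
This needs an irreducibility condition, and removing the condition raises the exponent to $\tilde O(k^2/\eps)$.
The analysis in~\cite{jky}, the simplest we know that reaches $\tilde O(k/\eps)$, keeps track of which optimal clusters are covered.
It splits an uncovered cluster into light and heavy points by a probability threshold, bounds the cost of the light points, and extracts a uniform sample of the heavy ones.\footnote{The last step also calls for a lower bound on the fraction of heavy points. In Lemma~5 of the arXiv version of~\cite{jky}, the coupled variable is non-null with probability $\gamma|H_{j_i}|/m_{j_i}$ rather than $\gamma$. No such bound is needed here.}
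Extensions to constrained clustering add copies of the current centers to the sample, as proxies for nearby points~\cite{bjk,gjk}.

\paragraph{Our contributions}
The analyses in~\cite{jks,jky,bjk} compare the current centers with a clustering that is fixed at the outset.
We compare them with \emph{their own best completion}, recomputed at each step, in which centers not yet chosen are charged $1+\eps/2$ times their cost.
A point joins a new cluster of this completion only if the new center serves it at least as well as the current ones.
Consequently, for one new cluster, \emph{every} point is likely enough to be sampled.
There is then no need for irreducibility, for a light/heavy split, or for a bound on the cost of neglected points.
For $k$-means, the argument needs $O(k/\eps^2)$ samples per step, where~\cite{jky} uses $O(k/\eps^3)$.

To our knowledge, this use of the best completion as a potential is new; the other ingredients are not.
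The plan of finding a cluster that is sampled almost uniformly comes from~\cite{jks}, and Lemma~\ref{lem:sample} is the coupling argument of that paper, finished with Markov's inequality.
The observation that points near the current centers may be left to those centers is from~\cite{jky}.
Up to scaling, the potential is the optimum of a clustering problem with penalties in the sense of Charikar \etal~\cite{ckmn}.

\paragraph{Organization}
Section~\ref{sec:pre} lists the assumptions on $D$.
Section~\ref{sec:main} contains the algorithm, the main theorem and its proof.
Section~\ref{sec:kmeans} specializes the theorem to $k$-means.

\section{Preliminaries}\label{sec:pre}

We write $\Gamma(Q)$ for the mean of a nonempty finite multiset $Q$, and $\Delta_k(Q)$ for the optimal cost of $Q$ with $k$ centers.
We set $D(p,\emptyset)=\infty$, and an empty set of points has cost $0$.
As is implicit in~\cite{jky}, means of points of $\mathcal X$ lie in $\mathcal X$, a vector operation or an evaluation of $D$ takes $O(d)$ time, and $D$ is nonnegative with $D(x,x)=0$.
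The following four properties are the hypotheses of~\cite{jks,jky}; the first goes back to~\cite{abs}.

\begin{definition}[$(f,\gamma,\delta)$-sampling property]
For every nonempty finite $Q\subseteq\mathcal X$, a multiset $T$ of $f(\gamma,\delta)$ independent uniform points of $Q$ satisfies
$\Delta(Q,\Gamma(T))\le(1+\gamma)\Delta_1(Q)$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Centroid property]
For every nonempty finite $Q\subseteq\mathcal X$ and every $c\in\mathcal X$,
$\Delta(Q,c)=\Delta_1(Q)+|Q|\cdot D(\Gamma(Q),c)$.
In particular, $\Delta(Q,\Gamma(Q))=\Delta_1(Q)$.
\end{definition}

\begin{definition}[$\alpha$-approximate triangle inequality]
All $x,y,z\in\mathcal X$ satisfy $D(x,z)\le\alpha\,(D(x,y)+D(y,z))$.
\end{definition}

\begin{definition}[$\beta$-approximate symmetry]
All $x,y\in\mathcal X$ satisfy $D(x,y)\le D(y,x)/\beta$.
\end{definition}

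\section{The Algorithm and Analysis}\label{sec:main}

\begin{definition}[$D^2$-sampling]
A $D^2$-sample with respect to $C$ is a random point that equals $p\in P$ with probability $\rho(p)=D(p,C)/\Delta(P,C)$.
If $C=\emptyset$ or $\Delta(P,C)=0$, we take $\rho(p)=1/n$.
\end{definition}

Algorithm~\ref{alg} explores a tree of depth $k$.
Each call draws $N$ fresh $D^2$-samples with respect to its centers, and tries the mean of every $M$ of them as the next center.
A solution with repeated centers can be padded to size $k$ without raising its cost.

\begin{Algorithm}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Find-$k$-means}$(P,k,\eps)$

\quad -- Set $\eta=\frac{2\alpha^2}{\beta^2}\bigl(1+\frac1\beta\bigr)$,\ \ $M=f\bigl(\frac{\eps}{2\eta},0.2\bigr)$,\ \ $N=\bigl\lceil\frac{64\alpha\eta k}{\beta\eps^2}\,M\bigr\rceil$.

\quad -- Run {\bf Sample-centers}$(0,\emptyset)$ independently $2^k$ times.

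\quad -- Return the cheapest recorded solution.

\medskip
{\bf Sample-centers}$(i,C)$

\quad (1) If $i=k$, record $C$ and return.

\quad (2) Draw a multiset $S$ of $N$ independent $D^2$-samples with respect to $C$.

\quad (3) For each of the $\binom NM$ choices $T$ of $M$ members of $S$:

\qquad\qquad call {\bf Sample-centers}$(i+1,\,C\cup\{\Gamma(T)\})$.
\end{minipage}}
\caption{The algorithm of~\cite{jks}, with the parameters of~\cite{jky}.}
\label{alg}
\end{Algorithm}

\begin{theorem}[Main Theorem of~\cite{jky}]\label{thm:main}
Fix constants $\alpha\ge1$ and $0<\beta\le1$, put $\eta=\frac{2\alpha^2}{\beta^2}(1+1/\beta)$, and let $0<\eps\le1$.
Assume that $D$ satisfies $\beta$-approximate symmetry, the $\alpha$-approximate triangle inequality, the centroid property, and the $(f,\frac{\eps}{2\eta},0.2)$-sampling property.\footnote{We state the sampling hypothesis at the arguments where the algorithm evaluates $f$, which is how it is used in~\cite{jky}. We also make the success probability explicit.}
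Then on any set $P\subseteq\mathcal X$ of $n$ points, {\bf Find-$k$-means}$(P,k,\eps)$ takes time
\[
O\Bigl(nd\cdot2^{\tilde O\left(k\cdot f\left(\frac{\eps}{2\eta},0.2\right)\right)}\Bigr),
\]
and with probability at least $1-e^{-(3/2)^k}>3/4$ it returns $C$ with $\Delta(P,C)\le(1+\eps)\Delta_k(P)$.
\end{theorem}

Put $\lambda=\alpha(1+1/\beta)$ and $q=\eps/(4\lambda k)$.
Since $1\le\lambda\le\eta$, the parameters of the algorithm satisfy
\begin{equation}\label{eq:par}
M=f(\gamma,0.2)\ \text{ with }\ \gamma\le\eps/2,\qquad\text{and}\qquad N\ge16M/q .
\end{equation}
For a set $C$ of centers and an integer $t\ge0$, define the potential
\begin{equation}\label{eq:pot}
\Phi_t(C)=\min_{O_0,\dots,O_t}\Bigl[\Delta(O_0,C)+\Bigl(1+\frac\eps2\Bigr)\sum_{j=1}^t\Delta_1(O_j)\Bigr],
\end{equation}
where the minimum is over all partitions of $P$ into $t+1$ possibly empty parts.
Thus $O_0$ is served by $C$, and each other part waits for a center of its own.
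The factor $1+\eps/2$ pays in advance for the error made in estimating that center, so these errors do not compound.
Directly from the definition,
\begin{equation}\label{eq:ends}
\Phi_k(\emptyset)=(1+\eps/2)\,\Delta_k(P)\qquad\text{and}\qquad\Phi_0(C)=\Delta(P,C).
\end{equation}

We will follow a branch of the tree along which $\Phi_{k-i}(C)$ does not increase, until $C$ is a $(1+\eps)$-approximation.
Lemma~\ref{lem:part} finds a part to work on, and Lemma~\ref{lem:sample} finds a center for it.

\begin{lemma}\label{lem:part}
Let $1\le t\le k$, and suppose that $\Phi_t(C)\le(1+\eps/2)\Delta_k(P)$ and $\Delta(P,C)>(1+\eps)\Delta_k(P)$.
Then any partition attaining $\Phi_t(C)$ has a nonempty part $O_j$, $j\ge1$, such that $\rho(p)\ge q/|O_j|$ for all $p\in O_j$.
\end{lemma}

\begin{proof}
If $C=\emptyset$, then $O_0=\emptyset$ and $\rho(p)=1/n$.
The largest part has at least $n/k\ge qn$ points, as required.

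Now let $C\ne\emptyset$.
Let $j\ge1$ range over the nonempty parts, and put $c_j=\Gamma(O_j)$.
The hypotheses give $\Phi_t(C)\le\frac{1+\eps/2}{1+\eps}\Delta(P,C)\le(1-\frac\eps4)\Delta(P,C)$.
Therefore
\[
0<\frac\eps4\,\Delta(P,C)\le\Delta(P,C)-\Phi_t(C)\le\sum_j\bigl(\Delta(O_j,C)-\Delta_1(O_j)\bigr)\le\sum_j|O_j|\,D(c_j,C).
\]
The last step is the centroid property for $O_j$, applied to the center of $C$ that attains $D(c_j,C)$.
So we can fix a $j$ with $|O_j|\,D(c_j,C)\ge\frac{\eps}{4k}\Delta(P,C)$.

Let $p\in O_j$.
Moving $p$ to $O_0$ raises $\Delta(O_0,C)$ by $D(p,C)$ and lowers $\Delta_1(O_j)$ by at least $D(p,c_j)$.
The partition is optimal, so $D(p,c_j)\le D(p,C)$.
The approximate triangle inequality and approximate symmetry now give
\[
D(c_j,C)\le\alpha\bigl(D(c_j,p)+D(p,C)\bigr)\le\lambda\,D(p,C).
\]
Hence $\rho(p)\ge\dfrac{D(c_j,C)}{\lambda\,\Delta(P,C)}\ge\dfrac{q}{|O_j|}$.
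\end{proof}

\begin{lemma}\label{lem:sample}
Let $O\subseteq P$ be nonempty, with $\rho(p)\ge q/|O|$ for all $p\in O$.
With probability at least $3/4$, among $N$ independent draws from $\rho$ there is a multiset $T$ of $M$ draws with $\Delta(O,\Gamma(T))\le(1+\eps/2)\Delta_1(O)$.
\end{lemma}

\begin{proof}
By hypothesis $\rho=qu+(1-q)\rho'$, where $u$ is uniform on $O$ and $\rho'$ is some distribution.
So each draw can be made by tossing a coin with heads probability $q$, and using $u$ on heads and $\rho'$ on tails.
The expected waiting time for $M$ heads is $M/q\le N/16$.
By Markov's inequality, $N$ tosses contain $M$ heads with probability at least $15/16$.
Conditioned on any such outcome of the tosses, the draws at the first $M$ heads are independent and uniform on $O$.
By the sampling property and~\eqref{eq:par}, they form a suitable $T$ with probability at least $4/5$.
Finally, $\frac{15}{16}\cdot\frac45=\frac34$.
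\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Say that a call {\bf Sample-centers}$(i,C)$ is \emph{good} if
\[
\Delta(P,C)\le(1+\eps)\Delta_k(P)\qquad\text{or}\qquad\Phi_{k-i}(C)\le(1+\eps/2)\Delta_k(P).
\]
By~\eqref{eq:ends}, the root is good, and a good call with $i=k$ records a $(1+\eps)$-approximation.

We claim that a good call with $t=k-i\ge1$ has a good child with probability at least $3/4$.
If the first condition holds, all children inherit it.
Otherwise, fix a partition attaining $\Phi_t(C)$ and take the part $O_j$ given by Lemma~\ref{lem:part}.
By Lemma~\ref{lem:sample}, with probability at least $3/4$ some child has centers $C'=C\cup\{\Gamma(T)\}$ with
\[
\Delta(O_0\cup O_j,C')\le\Delta(O_0,C)+\Delta(O_j,\Gamma(T))\le\Delta(O_0,C)+(1+\eps/2)\Delta_1(O_j).
\]
Merging $O_j$ into $O_0$ in~\eqref{eq:pot} then shows that $\Phi_{t-1}(C')\le\Phi_t(C)$, so this child is good.

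Start at the root and keep moving to the first good child.
Each call uses fresh randomness, so we reach depth $k$ with probability at least $(3/4)^k$.
Thus all $2^k$ runs fail with probability at most $(1-(3/4)^k)^{2^k}\le e^{-(3/2)^k}$.

There are at most $2^k(k+1)\binom NM^k$ calls.
For each call, computing its newest center, its cost and its sample takes $O(ndN)$ time.
Since $N/M=O(k/\eps^2)$, we have $\binom NM\le(eN/M)^M=2^{\tilde O(M)}$, and the total time is $O(nd\cdot2^{\tilde O(kM)})$.
\end{proof}

The approximation guarantee used $M$ and $N$ only through~\eqref{eq:par}.
Under the $(f,\eps/2,0.2)$-sampling property, it therefore also holds with $M=f(\eps/2,0.2)$ and $N=\lceil64\lambda kM/\eps\rceil$.
This lowers $N/M$ from order $k/\eps^2$ to order $k/\eps$.

\section{The $k$-means Problem}\label{sec:kmeans}

To apply Theorem~\ref{thm:main} to $k$-means, we check the four properties for the squared Euclidean distance.

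\begin{theorem}
For the $k$-means problem and $0<\eps\le1$, {\bf Find-$k$-means}$(P,k,\eps)$ takes time $O(nd\cdot2^{\tilde O(k/\eps)})$ and returns a $(1+\eps)$-approximation with probability greater than $3/4$.
The same holds with $M=\lceil10/\eps\rceil$ and $N=\lceil256kM/\eps\rceil=O(k/\eps^2)$.
\end{theorem}

\begin{proof}
We may take $\beta=1$, and $\alpha=2$ because $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.
So $\lambda=4$.
The centroid property follows by expanding $\|(p-\Gamma(Q))+(\Gamma(Q)-c)\|^2$ and summing over $p\in Q$, since the cross terms cancel.

The sampling property is due to Inaba \etal~\cite{iki}, and we recall the argument.
If $T$ consists of $m$ independent uniform points of $Q$, then the nonnegative variable
\[
\Delta(Q,\Gamma(T))-\Delta_1(Q)=|Q|\cdot\|\Gamma(T)-\Gamma(Q)\|^2
\]
has expectation $\Delta_1(Q)/m$.
By Markov's inequality, we may take $f(\gamma,\delta)=\lceil1/(\gamma\delta)\rceil$.
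Both statements now follow from Theorem~\ref{thm:main} and the remark after its proof.
\end{proof}

\end{document}
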